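# PERSONALIZED FEDERATED LORA WITHOUT AN HONEST MAJORITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When clients keep their left LoRA factors private, the server cannot check the whitened right factors they upload, and a single client can dictate the shared subspace. We show that one-sided aggregation can nevertheless tolerate any fraction of arbitrarily behaving clients. We give PROSA, a rule built from weighted truncated SVDs. Whatever the other clients upload, most members of every honest coalition compete with any subspace whose dimension is proportional to the coalition's size. For regression, suppose that each of $N$ clients has $n$ samples with a well-conditioned covariance in dimension $d$, and that an honest $\alpha$-fraction shares an unknown rank-$r$ subspace. Then 99% of the honest clients learn their models in logarithmically many rounds once $n\gtrsim r/\alpha$ and $Nn\gtrsim rd/\alpha^2$. This requires no task diversity, common covariance, initialization or sample splitting. We also prove that $Nn\gtrsim rd/\alpha^2$ is necessary, even with all raw data and unlimited computation. The two bounds match up to constants when there are at most $d$ honest clients.

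## 1 INTRODUCTION

In personalized federated LoRA, clients share a right factor $A$ and keep their left factors $B_i$ (Guo et al., 2025). PERSIA (Anonymous, 2026) identifies a natural message for this protocol, a whitened factor $Z_i$ with $Z_i^\top Z_i=\Delta W_i^\top\Delta W_i$. A truncated SVD of the stacked messages then minimizes the total reconstruction error of the updates $\Delta W_i$. Its authors observe that clients with large updates take over the subspace, and they suggest normalizing the messages.

**Challenges.** Whitening uses a factor that the server never sees, so any matrix is a plausible message. A client that uploads a large multiple of an orthonormal frame makes that frame the shared subspace. Normalization is a poor defense when data are scarce: a regression gradient computed from $n\ll d$ samples has only about an $n/d$ share of its energy in useful directions, while a fabricated message can concentrate all of its energy. Rules that discard outliers presume a trustworthy majority. A small group surrounded by unrelated or hostile clients has none. This leads to the question:

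*Can a group of data-poor clients obtain the benefit of a shared subspace regardless of what everyone else does?*

We answer it with PROSA (PROportional Subspace Aggregation), which combines three ideas:

**(i)** The server weights messages by Nash welfare. This limits each client's influence on low-dimensional subspaces without penalizing its diffuse sampling noise.

**(ii)** The broadcast keeps its singular values, which tell clients how strongly to regularize each direction.

**(iii)** The server frees rank by discounting all directions by one common factor. Other clients can harm a coalition only through this factor, and (i) bounds it.

**Contributions.**

- We prove a deterministic guarantee for every honest coalition under a one-point regularity condition that does not require convexity (Theorem 4.4). For well-conditioned losses, the rank it uses is optimal up to a constant (Proposition 4.6).
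- We derive a per-client oracle inequality for regression with $n\ll d$, against an adversary that knows all the data (Theorem 6.1). Each client's bound involves only its own noise and its own misspecification.
- We show that the requirement $Nn\gtrsim rd/\alpha^2$ cannot be improved by any estimator (Theorem 6.2).

## 2 RELATED WORK

**Subspace aggregation for LoRA.** PERSIA is optimal for the sum of reconstruction errors in one round, and its convergence bound concerns stationarity up to a floor. He et al. (2026) and Du et al. (2026) also align clients through a shared row space. Our guarantees concern individual clients and allow the coalition to be a small minority.

**Shared linear representations.** With honest clients, efficient methods were given by Tripuraneni et al. (2021), Collins et al. (2021) and Vaswani (2023), and near-optimal rates by Niu et al. (2024) and Ding et al. (2026). Cai et al. (2026) allow task-specific covariances and use full-rank local designs. Duan & Wang (2023) and Tian et al. (2023) treat approximate sharing, the latter with a small fraction of outlier tasks, for $n\gtrsim d$.

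**Byzantine and list-decodable learning.** Robust aggregation (Blanchard et al., 2017; Yin et al., 2018) and its low-rank extension (Singh & Vaswani, 2024) need an honest majority. Qiao (2018) studies collaborative PAC learning of one target with adversarial users. List-decodable learning handles an honest minority by returning several candidates (Charikar et al., 2017), including for fully observed points in a subspace (Bakshi & Kothari, 2021).

The closest result is that of Das et al. (2023). They list-decode one common regression vector from $\tilde O(d/\alpha^2)$ genuine batches of size $\tilde\Omega(1/\alpha)$. Diakonikolas et al. (2025) reduce the batch size using higher moments and more batches. In our setting each client has a different model and must output a single answer. We know of no earlier guarantee for this problem without an honest majority when $n\ll d$.

**Techniques.** Nash welfare is a classical route to coalition guarantees (Fain et al., 2016), and Tantipongpipat et al. (2019) applied it to PCA. Controlling sums of top eigenvalues is central to fast list-decodable mean estimation (Cherapanamjeri et al., 2020; Diakonikolas et al., 2021). Learning a quadratic regularizer follows Argyriou et al. (2008) and Axiotis & Sviridenko (2022). Our discounting step is a multiplicative analogue of Frequent Directions (Liberty, 2013).

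## 3 METHODOLOGY

This section defines PROSA and states two properties of the server that hold for arbitrary messages. Appendix A gives pseudocode.

### 3.1 Proportional Subspace Aggregation

**Notation.** Client $i$ has a differentiable loss $f_i$ of an update $W\in\mathbb R^{m\times d}$. The shared factor has $k<d$ rows. We write $P_S$ for the orthogonal projector onto a subspace $S$, and

$$\mathcal F_k:=\{Y\in\mathbb R^{d\times d}:0\preceq Y\preceq I,\ \operatorname{tr}Y\le k\}.$$

This set is the convex hull of the projectors of rank at most $k$. For $E\succeq0$, $\|E\|_{(k)}$ is the sum of its $k$ largest eigenvalues.

**Personalized protocol.** In rounds $t=0,\dots,T-1$ the server broadcasts $A^t\in\mathbb R^{k\times d}$, starting from $A^0=0$. Put

$$H_t:=I+(A^t)^\top A^t,\qquad Q_t:=H_t^{-1}.$$

Honest clients follow the protocol. The others may upload anything, and the server does not know who they are. We omit $t$ within a round.

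**Client-side.** An honest client trains $B_i$ to a stationary point of $f_i(BA)+\frac12\|B\|_F^2$. Its model is $W_i:=B_iA$. It takes one further gradient step,

$$V_i:=W_i-\nabla f_i(W_i),$$

and uploads the PERSIA message of $V_i$, that is, a matrix $Z_i$ with $Z_i^\top Z_i=V_i^\top V_i$.

**Server-side.** The server ignores zero messages and sets $E_i:=Q^{1/2}Z_i^\top Z_iQ^{1/2}$. It finds a positive definite $Y\in\mathcal F_k$ such that

$$\omega_i:=\frac1{\langle E_i,Y\rangle},\qquad E:=\sum_i\omega_iE_i\qquad\text{satisfy}\qquad\|E\|_{(k)}\le2N.\tag{1}$$

This is an approximate optimality condition for the Nash welfare $\sum_i\log\langle E_i,Y\rangle$.

Given a parameter $\eta>0$, the server stacks $A$ and the blocks $\sqrt{\eta\omega_i}\,Z_i$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of the stack, padded with zeros, and let $v_j$ be its right singular vectors. The next broadcast has rows

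$$\sqrt{\frac{\varsigma_j^2-\varsigma_{k+1}^2}{\theta}}\;v_j^\top\quad(j\le k),\qquad\theta:=1+\varsigma_{k+1}^2.\tag{2}$$

**Communication.** The downlink is $k\times d$, and $B_i$ stays local. The uplink needs $\operatorname{rank}V_i$ rows. In the model of Section 5 this is at most $\min(m,n)$, and at most $r$ for noiseless linear labels generated by a rank-$r$ update.

### 3.2 Invariance and bounded discounting

**Proposition 3.1 (Weights).** *A matrix $Y$ satisfying (1) can be found with at most $1+6N\log d$ truncated SVDs. The resulting $H_{t+1}$ depends on $Z_i$ only through $Z_i^\top Z_i$, and is unchanged if any message is multiplied by a nonzero scalar.*

**Proposition 3.2 (Bounded discounting).** *Let $F_t:=(I+\eta E)^{-1}$, with $E$ taken from round $t$. For arbitrary messages,*

$$Q_{t+1}\preceq\theta_t\,Q_t^{1/2}F_tQ_t^{1/2},\qquad\sum_{t<T}\log\theta_t\le\frac{2\eta NT}{k}.$$

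## 4 CONVERGENCE ANALYSIS

Fix a nonempty coalition $\mathcal U$ of honest clients. Give each member a target $W_i^\circ$ and a tolerance $\delta_i\ge0$. The algorithm knows none of these.

**Assumption 4.1 (Proportional rank).** *The rows of all the targets lie in a subspace $S$ with $\dim S\le\eta|\mathcal U|$, and $\eta N\le k$.*

**Assumption 4.2 (Restricted regularity).** *There are $\kappa\ge1$ and $\beta\ge0$ with the following property. For every $A\in\mathbb R^{k\times d}$ and $Y\in\mathcal F_k$, all but at most $\beta$ members of $\mathcal U$ satisfy, for all $W=BA$,*

$$\langle\nabla f_i(W),W-W_i^\circ\rangle+\delta_i\ \ge\ \frac1\kappa\|W-W_i^\circ\|_F^2+\|\nabla f_i(W)Y^{1/2}\|_F^2.\tag{3}$$

This weakens the regularity condition of Candès et al. (2015). It measures the gradient in only $k$ dimensions, and it allows exceptional clients that depend on $(A,Y)$. We use both relaxations when $n\ll d$.

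Fix $\varepsilon>0$ and put $\Lambda:=\log(1+4/\varepsilon)$. Client $i$ is *served* in round $t$ if

$$\langle\nabla f_i(W_i^t),W_i^t-W_i^\circ\rangle\le\delta_i+\varepsilon\|W_i^\circ\|_F^2\quad\text{and}\quad\|W_i^t-W_i^\circ\|_F^2\le\kappa\big(2\delta_i+\varepsilon\|W_i^\circ\|_F^2\big).$$

**Theorem 4.3 (Every honest coalition is served).** *Under Assumptions 4.1 and 4.2, whatever the clients outside $\mathcal U$ upload, the fraction of pairs $(i,t)\in\mathcal U\times\{0,\dots,T-1\}$ for which $i$ is not served in round $t$ is at most*

$$\frac{3\beta}{|\mathcal U|}+8\sqrt{\kappa\Big(\frac\Lambda T+\frac{2\eta N}k\Big)}.\tag{4}$$

**Corollary 4.4 (Strongly convex losses).** *Let each honest loss be scaled to be $\frac12$-smooth and $\frac1{2\kappa_0}$-strongly convex, with minimum $f_i^\star$. For $\rho\in(0,1)$, take $\eta=\rho^2k/(1024\kappa_0N)$ and $T\ge512\kappa_0\Lambda/\rho^2$. Then, simultaneously for all subspaces $S\ne0$ and all targets with rows in $S$, fewer than $\dim(S)/\eta$ honest clients violate*

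$$f_i(W_i^t)-f_i^\star\le2\big(f_i(W_i^\circ)-f_i^\star\big)+\varepsilon\|W_i^\circ\|_F^2$$

*in more than $\rho T$ rounds.*

**Remark 4.5.** For $f_i(W)=\frac14\|W-\Delta W_i\|_F^2$, the corollary compares each client's own reconstruction error with its error under $S$. It is thus a per-client counterpart of PERSIA's optimality for the sum, and it holds for updates of any relative sizes.

**Proposition 4.6 (Proportional rank is necessary).** *Suppose that $r$ divides $4k$, that $4k/r$ divides $N$, and that $d\ge4k$. There are rank-$r$ updates $\Delta W_i$ such that, for every sequence of broadcasts, some $rN/(4k)$ clients with a common row space all have $\min_B\|BA^t-\Delta W_i\|_F^2>\frac12\|\Delta W_i\|_F^2$ in at least half of the rounds.*

**Discussion.** The parameter $\eta$ is the number of dimensions to which each client is entitled. Theorem 4.3 supports $\eta$ of order $k/(\kappa N)$, while Proposition 4.6 rules out $\eta=4k/N$. A single run serves coalitions of all sizes, with no clustering step. The required number of rounds does not depend on $N$, $d$, the rank or the number of corrupt clients.

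## 5 STATISTICAL SETUP

**Data.** Call a random vector $z$ *$K$-sub-Gaussian* if $\mathbb Ee^{\langle a,z\rangle}\le e^{K^2\|a\|^2/2}$ for all $a$. Client $i$ observes

$$x_{ij}=\Sigma_i^{1/2}\zeta_{ij},\qquad y_{ij}=\psi_i(W_i^\star x_{ij})+\xi_{ij},\qquad j=1,\dots,n.$$

The $\zeta_{ij}$ are isotropic and $K$-sub-Gaussian, the $\xi_{ij}$ are $\sigma_i$-sub-Gaussian, and all are independent. The matrices $W_i^\star$ and the noise levels $\sigma_i$ are arbitrary and unknown. The covariances are unknown and satisfy $\mu_0I\preceq\Sigma_i\preceq I$.

Each client knows its activation $\psi_i=\nabla\Psi_i$, where $\Psi_i$ is 1-smooth and $\mu_1$-strongly convex. The identity and the leaky ReLU are examples. Put $\kappa_0:=1/(\mu_0\mu_1)$. From here on, the constants $C,c,L$ depend only on $K$.

**Losses.** Clients reuse the same samples in every round, with

$$f_i(W):=\frac1{12Ln}\sum_{j=1}^n\big(\Psi_i(Wx_{ij})-\langle y_{ij},Wx_{ij}\rangle\big),$$

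where $L$ is fixed in Lemma C.4. For the identity activation this is least squares, and local training is one ridge regression.

**Adversary.** After seeing all parameters and data, the adversary corrupts any set of clients and controls their messages.

**Output.** Each honest client returns the iterate $\widehat W_i\in\{W_i^t\}_{t<T}$ that is the center of the smallest Frobenius ball containing more than half of its iterates. This is the usual metric median (Hsu & Sabato, 2016).

## 6 RESULTS AND DISCUSSION

**Theorem 6.1 (Per-client oracle inequality).** *Let $r\ge1$ and $1\le s\le N$ be integers, and let $\varepsilon\in(0,1)$. Run PROSA with*

$$\eta=r/s,\qquad k=\Theta(\kappa_0rN/s),\qquad T=\Theta\big(\kappa_0\log(2\kappa_0/\varepsilon)\big),$$

*as specified in (10). Assume that $2k\le d$,*

$$n\ge Ck\qquad\text{and}\qquad ns\ge Ckd\log(2\kappa_0).\tag{5}$$

*Fix any subspace $S$ of dimension at most $r$. With probability at least $1-5e^{-kd}$, for every adversary, fewer than $s$ honest clients violate*

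$$\|\widehat W_i-W_i^\star\|_F^2\le C\kappa_0^2\Big(\|W_i^\star(I-P_S)\|_F^2+\sigma_i^2\,\frac{k(m+d/s)}n\Big)+\varepsilon\|W_i^\star\|_F^2.\tag{6}$$

**A small honest fraction suffices.** Let $\kappa_0=O(1)$, and let $\alpha N$ honest clients share a rank-$r$ subspace, with $r/\alpha\le cd$. Take $s=\lceil\alpha N/100\rceil$. Then 99% of these clients satisfy (6) with no approximation error, provided that

$$n\gtrsim r/\alpha\qquad\text{and}\qquad Nn\gtrsim rd/\alpha^2.\tag{7}$$

Without noise, they reach any accuracy $\varepsilon$ from a sample whose size does not depend on $\varepsilon$. For constant $\alpha$, the noise term is of order $\sigma_i^2r(Nm+d)/(Nn)$, the noise variance times the number of parameters per sample.

The honest clients hold $\alpha Nn$ samples, so parameter counting suggests the weaker requirement $Nn\gtrsim rd/\alpha$. The next theorem shows that the second factor $1/\alpha$ is unavoidable.

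**Theorem 6.2 (Matching lower bound).** *Let $d$ exceed an absolute constant. Take positive integers $r,g,p,n$ with $g\ge2$, $rg\le d$ and $2\le pn\le d/8$. Put $N=rp\binom g2$ and $\alpha=2/g$. For every estimator, even one that is given all clients' datasets, there are an instance and an adversary such that:*

*(i) the $\alpha N$ honest clients have standard Gaussian inputs and noiseless labels $y=\langle w_i^\star,x\rangle$, where the $w_i^\star$ are unit vectors spanning at most $r$ dimensions;*

*(ii) in expectation, at least a third of the honest clients have $\|\widehat w_i-w_i^\star\|\ge1/2$.*

*For $p=\lfloor d/(8n)\rfloor$, these instances have $Nn\ge rd/(16\alpha^2)$.*

**The sample complexity is $\Theta(rd/\alpha^2)$.** When $\alpha N\le d$, the second condition in (7) implies the first. In this regime, with $n\le d/8$, the two theorems match up to constants. The upper bound is attained in polynomial time for least squares, using one-sided messages.

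**Batch regression is a special case.** Suppose that an $\alpha$-fraction of the batches share one regression vector, with $\kappa_0=O(1)$ and $1/\alpha\le cd$. Simulate PROSA with $r=1$ and list the outputs of $O(1/\alpha)$ random batches. Given $d$ genuine batches of size $n\gtrsim1/\alpha$, with probability 0.9 some entry has error $O(\sigma/\sqrt{\alpha n})+\sqrt\varepsilon\|w^\star\|$. Das et al. (2023) use $\tilde O(d/\alpha^2)$ genuine batches, although they need weaker moment assumptions.

**Limitations.** We do not show that $n\gtrsim r/\alpha$ is necessary when $\alpha N\gg d$, or that the dependence on $\kappa_0$ is optimal. The analysis covers one adapted matrix, with exact local solves and SVDs, and we have not verified Assumption 4.2 for deep networks. The guarantees concern most rounds, not necessarily the last. The server must see individual messages. The constants are large, and we report no experiments.

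## 7 CONCLUSION

Private left factors make uploads unverifiable, but they also let each client ignore shared directions that it does not need. PROSA uses this freedom to give every honest coalition a proportional share of the rank, whatever the others do. For well-conditioned regression with at most $d$ honest clients, it needs $\Theta(rd/\alpha^2)$ samples in total, and no estimator can do better.

## ORGANIZATION OF THE APPENDIX

- **Appendix A** states the algorithm.
- **Appendix B** proves the propositions.
- **Appendix C** proves Theorem 4.3 and its corollary (C.1–C.3), Theorem 6.1 (C.4–C.5) and Theorem 6.2 (C.6).

## A ALGORITHMS

**Algorithm 1** PROSA

**Input:** rank $k$, entitlement $\eta$, rounds $T$. **Init:** $A\leftarrow0$.

In each round:

1. Each honest client finds $B_i$ with $\nabla f_i(B_iA)A^\top+B_i=0$, records $W_i=B_iA$, and uploads $Z_i$.
2. The server forms the nonzero $E_i$ and sets $Y\leftarrow(k/d)I$.
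3. It computes $E=\sum_iE_i/\langle E_i,Y\rangle$ and a top-$k$ eigenprojector $P$ of $E$, breaking ties by a fixed rule.
4. If $\langle E,P\rangle>2N$, it sets $Y\leftarrow(2NY+P)/(2N+1)$ and returns to step 3.
5. It updates $A$ by (2) and broadcasts it.

## B PROOFS OF PROPOSITIONS

### B.1 Proof of Proposition 3.1

The matrix $Y$ stays positive definite and in $\mathcal F_k$. Put $x_i:=\langle E_i,P\rangle/\langle E_i,Y\rangle\ge0$. An update occurs only if $\sum_ix_i>2N$. It raises $\sum_i\log\langle E_i,Y\rangle$ by

$$\sum_i\log\frac{1+x_i/(2N)}{1+1/(2N)}\ge\log\Big(1+\frac{\sum_ix_i}{2N}\Big)-\frac12>\log2-\frac12>\frac16.$$

This objective never exceeds $\sum_i\log\operatorname{tr}E_i$, and it starts within $N\log(d/k)$ of that value. Hence there are at most $6N\log d$ updates, and (1) holds on termination. A message enters the computation of $H_{t+1}$ only through $Z_i^\top Z_i/\langle E_i,Y\rangle$, which gives the invariance. □

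### B.2 Proof of Proposition 3.2

Let

$$\widetilde H:=H_t+\eta\sum_i\omega_iZ_i^\top Z_i=H_t^{1/2}(I+\eta E)H_t^{1/2}.$$

Its eigenpairs are $(1+\varsigma_j^2,v_j)$. By (2), $H_{t+1}$ has the same eigenvectors. Its eigenvalues are $(1+\varsigma_j^2)/\theta_t$ for $j\le k$, and $1\ge(1+\varsigma_j^2)/\theta_t$ for $j>k$. Thus $H_{t+1}\succeq\widetilde H/\theta_t$, and inversion gives the first claim.

Horn's inequality for singular values states that $\prod_{j\le k}\varsigma_j(MM')\le\prod_{j\le k}\varsigma_j(M)\varsigma_j(M')$ (Horn & Johnson, 1991, Theorem 3.3.4). Apply it to $(I+\eta E)^{1/2}H_t^{1/2}$, and use (1) and $H_t\succeq I$:

$$\theta_t^k\det H_{t+1}=\prod_{j\le k}\lambda_j(\widetilde H)\le\det H_t\prod_{j\le k}\big(1+\eta\lambda_j(E)\big)\le e^{2\eta N}\det H_t.$$

Take logarithms and sum over $t$, using $\det H_0=1\le\det H_T$. □

### B.3 Proof of Proposition 4.6

Split the clients into $g=4k/r$ equal groups with mutually orthogonal $r$-dimensional subspaces $S_j$. In group $j$, let $\Delta W_i$ have $r$ orthonormal rows spanning $S_j$.

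If $P$ projects onto the row space of $A^t$, the error in group $j$ is $r-\operatorname{tr}(P_{S_j}P)$. These traces sum to at most $k$, so at most $2k/r=g/2$ groups have error at most $r/2$ in any round. Averaging over rounds gives the claim. □

## C PROOFS OF THEOREMS

The proof of Theorem 4.3 tracks

$$D_{i,t}:=\|W_i^\circ Q_t^{1/2}\|_F,$$

which measures how poorly the broadcast represents the target. We show that the message of an unserved client correlates with its target. Since the targets have low joint rank, many such correlations force the $D_{i,t}$ to contract. Proposition 3.2 limits how much of the contraction can be undone.

### C.1 One client

Fix a round. Let $Y$ be the server's matrix, and let $\Pi$ and $\Pi'$ project onto $Q^{1/2}S$ and $(I-F)Q^{1/2}S$. All three matrices lie in $\mathcal F_k$, because $\dim S\le\eta N\le k$.

Let $\mathcal I_t$ be the set of members of $\mathcal U$ that are not served and that satisfy (3) at $W_i^t$ for each of $Y,\Pi,\Pi'$. By Assumption 4.2, at most $|\mathcal I_t|+3\beta$ members are unserved.

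**Lemma C.1 (Informative messages).** *For $i\in\mathcal I_t$, we have $D_i>0$ and $D_i^2\ge\varepsilon\|W_i^\circ\|_F^2/4$. With $R_i:=W_i^\circ Q^{1/2}/D_i$, there is $\Gamma_i\in\mathbb R^{m\times d}$ such that*

$$\Gamma_i^\top\Gamma_i\preceq\omega_iE_i,\qquad\|\Gamma_i\Pi'\|_F\le1,\qquad\langle R_i,\Gamma_i\rangle\ge\frac1{\sqrt{8\kappa}}.$$

*Proof.* Drop the index $i$, and write $G:=\nabla f(W)$ and $\Delta:=W-W^\circ$. Stationarity gives $B=-GA^\top$. Hence $V=-GH$ and $\langle G,W\rangle=-\|B\|_F^2$. Define

$$a:=\langle VQ^{1/2},W^\circ Q^{1/2}\rangle=-\langle G,W^\circ\rangle=\langle G,\Delta\rangle+\|B\|_F^2.$$

If $a\le\delta+\varepsilon\|W^\circ\|_F^2$, the same bound holds for $\langle G,\Delta\rangle$, and (3) then shows that the client is served. Therefore $a>\delta+\varepsilon\|W^\circ\|_F^2$. In particular $a>0$, so $V\ne0$ and $D>0$. Adding $\|B\|_F^2$ to (3) gives, for $M\in\{Y,\Pi,\Pi'\}$,

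$$2a\ge\frac1\kappa\|\Delta\|_F^2+\|B\|_F^2+\|GM^{1/2}\|_F^2.\tag{8}$$

We have $W^\circ=[-\Delta,\ B]\binom IA$, and $\binom IAQ^{1/2}$ has orthonormal columns. Thus

$$D^2\le\|\Delta\|_F^2+\|B\|_F^2\le2\kappa a.$$

Next, $VQ^{1/2}=-G-G(H^{1/2}-I)$, and $(H^{1/2}-I)^2\preceq H-I=A^\top A$. With $M\preceq I$ and (8), this gives

$$\|VQ^{1/2}M^{1/2}\|_F^2\le2\|GM^{1/2}\|_F^2+2\|B\|_F^2\le4a.$$

Set $\Gamma:=VQ^{1/2}/(2\sqrt a)$, so that $\Gamma^\top\Gamma=E_i/(4a)$. The case $M=Y$ gives $\omega_i\ge1/(4a)$, and the case $M=\Pi'$ gives $\|\Gamma\Pi'\|_F\le1$. Moreover,

$$\langle R,\Gamma\rangle=\frac{\sqrt a}{2D}\ge\frac1{\sqrt{8\kappa}}.$$

Finally, $R=R\Pi$ and $\|R\|_F=1$, so the case $M=\Pi$ gives $\langle R,\Gamma\rangle\le1$. Hence $D^2\ge a/4\ge\varepsilon\|W^\circ\|_F^2/4$. □

### C.2 One round

**Lemma C.2 (Joint contraction).** *Let $s:=|\mathcal U|$, and put $\gamma_i:=\operatorname{tr}\big(R_i(I-F)R_i^\top\big)$ for $i\in\mathcal I_t$. Then*

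$$\gamma:=\sum_{i\in\mathcal I_t}\gamma_i\ge\frac{|\mathcal I_t|^2}{32\kappa s}.$$

*Proof.* Stack the $R_i$ and the $\Gamma_i$ over $i\in\mathcal I_t$ into $R$ and $\Gamma$. By Lemma C.1,

$$\frac{|\mathcal I_t|}{\sqrt{8\kappa}}\le\langle R,\Gamma\rangle=\langle R(I-F),\Gamma\rangle+\operatorname{tr}(RF\Gamma^\top).\tag{9}$$

*First term.* We have $R_i(I-F)=R_i(I-F)\Pi'$ and $(I-F)^2\preceq I-F$. So this term is at most

$$\sum_i\|R_i(I-F)\|_F\|\Gamma_i\Pi'\|_F\le\sum_i\sqrt{\gamma_i}\le\sqrt{s\gamma}.$$

*Second term.* Every message, honest or not, contributes a positive semidefinite term to $E$. Hence $\Gamma^\top\Gamma\preceq E$. Since $\eta FEF=F-F^2\preceq I-F$,

$$\|RF\Gamma^\top\|_F^2\le\operatorname{tr}(RFEFR^\top)\le\gamma/\eta.$$

The square matrix $RF\Gamma^\top$ has rank at most $\dim S\le\eta s$. Its trace is therefore at most $\sqrt{\eta s}\,\|RF\Gamma^\top\|_F\le\sqrt{s\gamma}$.

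The right side of (9) is thus at most $2\sqrt{s\gamma}$. Squaring gives the claim. □

### C.3 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Members with $W_i^\circ=0$ never belong to $\mathcal I_t$. For the other members put $e_i:=\varepsilon\|W_i^\circ\|_F^2/4$, and sum over them to define

$$\Phi_t:=\sum_i\log(D_{i,t}^2+e_i).$$

Since $Q_0=I$, we have $\Phi_0-\Phi_T\le s\Lambda$.

By Proposition 3.2, $D_{i,t+1}^2\le\theta_tD_{i,t}^2$ for every member, and $D_{i,t+1}^2\le\theta_t(1-\gamma_i)D_{i,t}^2$ for $i\in\mathcal I_t$. In the latter case $D_{i,t}^2\ge e_i$ by Lemma C.1. As $\theta_t\ge1$, it follows that

$$D_{i,t+1}^2+e_i\le\theta_t(1-\gamma_i/2)(D_{i,t}^2+e_i)\qquad(i\in\mathcal I_t).$$

Lemma C.2 now gives

$$\Phi_{t+1}\le\Phi_t+s\log\theta_t-\frac{|\mathcal I_t|^2}{64\kappa s}.$$

Summing over $t$ and applying the second part of Proposition 3.2,

$$\frac1T\sum_{t<T}\Big(\frac{|\mathcal I_t|}s\Big)^2\le64\kappa\Big(\frac\Lambda T+\frac{2\eta N}k\Big).$$

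At most $|\mathcal I_t|+3\beta$ members are unserved in round $t$, so Cauchy–Schwarz yields (4). □

*Proof of Corollary 4.4.* Strong convexity and smoothness give

$$\langle\nabla f_i(W),W-W_i^\circ\rangle\ge f_i(W)-f_i(W_i^\circ)+\frac{\|W-W_i^\circ\|_F^2}{4\kappa_0},\qquad f_i(W)-f_i^\star\ge\|\nabla f_i(W)\|_F^2.$$

So (3) holds with $\kappa=4\kappa_0$, $\beta=0$ and $\delta_i=f_i(W_i^\circ)-f_i^\star$. The first inequality also shows that a served client satisfies the claimed bound.

With the stated parameters, (4) is at most $\rho$. If at least $\dim(S)/\eta$ honest clients each failed in more than $\rho T$ rounds, they would form a coalition contradicting Theorem 4.3. □

### C.4 Uniform properties of the data

We use three standard facts, valid for all $z\ge0$.

**(F1)** If $v$ is $K$-sub-Gaussian and $M$ is fixed, then $\|Mv\|^2\le K^2(2\|M\|_F^2+3\|M\|_2^2z)$ with probability at least $1-e^{-z}$ (Hsu et al., 2012, Theorem 2.1).

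**(F2)** An $n\times q$ matrix $M$ with independent $K$-sub-Gaussian rows has $\|M\|_2^2\le C_0K^2(n+q+z)$ with probability at least $1-e^{-z}$, where $C_0$ is absolute. This follows by a union bound for $u^\top Mv$ over $\frac14$-nets of the two spheres.

**(F3)** If the rows are also isotropic and $n\ge Cq$, the least singular value is at least $\sqrt n/2$ with probability at least $1-2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1).

**Lemma C.3 (Few exceptions for every test).** *Let $M_1,\dots,M_N$ be independent random matrices with $d$ columns, and let $\|\cdot\|$ be the spectral or the Frobenius norm. Suppose that $\Pr(\|M_iJ\|^2>a+bz)\le e^{-z}$ for all $z\ge0$ and every fixed $J\in\mathbb R^{d\times q}$ with $\|J\|_2\le1$. Let $0<s_0\le N$. With probability at least $1-e^{-qd}$, for every $Y\in\mathcal F_q$, all but at most $s_0$ indices satisfy*

$$\|M_iY^{1/2}\|^2\le4a+24b\big(1+\log(N/s_0)+qd/s_0\big).$$

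*Proof.* Put $a':=a+b\log(N/s_0)$. For fixed $J$, the variable $\chi_i:=(\|M_iJ\|^2-a')_+/b$ satisfies $\Pr(\chi_i>z)\le(s_0/N)e^{-z}$. Hence $\mathbb Ee^{\chi_i/2}\le1+s_0/N$. By independence and Markov's inequality, $\sum_i\chi_i\le2(3qd+s_0)$ except with probability $e^{-3qd}$.

Take a union bound over a $\frac12$-net of the spectral unit ball with at most $5^{qd}$ points. The ball lies in twice the convex hull of the net. By convexity in $J$, every $J$ in the ball then satisfies

$$\sum_i\big(\|M_iJ\|^2-4a'\big)_+\le8b(3qd+s_0).$$

Every projector of rank at most $q$ equals $JJ^\top$ for such a $J$, and $\|M_iY^{1/2}\|^2$ is convex in $Y$. So the same bound holds with $Y^{1/2}$ in place of $J$, for all $Y\in\mathcal F_q$. At most $s_0$ terms of the sum can exceed $8b(3qd/s_0+1)$. □

Let $X_i$ and $\Xi_i$ have rows $x_{ij}^\top$ and $\xi_{ij}^\top$. Put

$$q:=2k,\qquad s_0:=s/168,\qquad W_i^\circ:=W_i^\star P_S,\qquad b_i:=\|W_i^\star-W_i^\circ\|_F.$$

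**Lemma C.4 (Design and noise).** *There is $L\ge1$ such that, if $N/s\le k\le d/2$ and (5) holds with $C$ large enough, then the following hold together with probability at least $1-5e^{-kd}$.*

*(a) For every $Y\in\mathcal F_q$, all but $s_0$ clients have $\|X_iY^{1/2}\|_2^2\le Ln$.*

*(b) For every $q$-dimensional subspace $\mathcal V$, all but $2s_0$ clients have $\|X_iv\|^2\ge\mu_0n\|v\|^2/16$ for all $v\in\mathcal V$.*

*(c) All but $s_0$ clients have $\|X_i(W_i^\star-W_i^\circ)^\top\|_F^2\le Lnb_i^2$.*

*(d) Outside one set of at most $s_0$ clients, for every $Y\in\mathcal F_q$, all but $s_0$ clients have*

$$\frac1{n^2}\|\Xi_i^\top X_iY^{1/2}\|_F^2\le\nu_i^2:=C\sigma_i^2\,\frac{k(m+d/s)}n.$$

*Proof.* We first record a counting bound. Consider $N$ independent events, each of probability at most $2e^{-cn}$. Since $\log(N/s_0)\le\log(168k)$ and $n\ge Ck$, more than $s_0$ of them occur with probability at most

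$$(2eNe^{-cn}/s_0)^{s_0}\le e^{-cns_0/2}\le e^{-C'kd\log(2\kappa_0)}.$$

Here $C'$ can be made arbitrarily large by increasing the constant in (5).

**(a)** By (F2), Lemma C.3 applies with $a=C_0K^2(n+q)$ and $b=C_0K^2$. Its threshold is at most $Ln$ whenever $N/s\le k\le n$ and $kd\le ns$. Thus $L$ can be fixed before the constant in (5). We also take $L\ge5K^2$.

**(b)** Put $h:=\frac14\sqrt{\mu_0/L}$. The $d\times q$ matrices with orthonormal columns have a spectral $h$-net with at most $(3/h)^{qd}$ points. For a net point $J_0$, apply (F3) after whitening the rows of $X_iJ_0$. Its least singular value is at least $\sqrt{\mu_0n}/2$, except with probability $2e^{-cn}$. By the counting bound and a union bound, every net point has at most $s_0$ failing clients, except with probability $e^{-kd}$.

Write an orthonormal basis of $\mathcal V$ as $J_0+hJ_1$ with $\|J_1\|_2\le1$. Part (a) with $Y=J_1J_1^\top$ gives $h\|X_iJ_1\|_2\le\sqrt{\mu_0n}/4$ for all but $s_0$ further clients. The triangle inequality proves (b).

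**(c)** Apply (F1) to the vectorization of $X_i$ with $z=n$, and then the counting bound.

**(d)** By (F2) and the counting bound, all but $s_0$ clients have $\|\Xi_i\|_2^2\le C\sigma_i^2(n+m)$. For these clients, $\|\Xi_i\|_F^2\le2C\sigma_i^2nm$. Condition on the noise. Set $M_i:=\Xi_i^\top X_i/(\sigma_i\sqrt n)$ for these clients if $\sigma_i>0$, and $M_i:=0$ otherwise.

By (F1), Lemma C.3 applies in the Frobenius norm with $a=Cqm$ and $b=C(1+m/n)$. Its threshold is at most

$$C\big(km+(1+m/n)(k+kd/s)\big)\le Ck(m+d/s),$$

after enlarging $C$, where we used $kd\le ns$.

In total we used five events, each failing with probability at most $e^{-kd}$. □

### C.5 Proof of Theorem 6.1

The parameters are

$$\kappa:=768L\kappa_0,\qquad k:=\lceil2^{14}\kappa rN/s\rceil,\qquad T:=\lceil2^{13}\kappa\log(1+72\kappa/\varepsilon)\rceil.\tag{10}$$

Work on the event of Lemma C.4, which does not depend on the adversary.

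**Step 1: regularity.** Fix $A$ and $Y\in\mathcal F_k$. Let $\mathcal V$ be a $q$-dimensional subspace containing $S$ and the rows of $A$. Apply (a) to $Y$, (b) to $\mathcal V$, (c), and (d) to both $Y$ and $P_{\mathcal V}$. This excludes at most $7s_0=s/24$ clients.

Take any other client, drop its index, and let $W=BA$ and $\Delta:=W-W^\circ$. Let $\Theta$ have rows $\psi(Wx_j)-\psi(W^\circ x_j)$, and let $\Omega$ have rows $\psi(W^\circ x_j)-\psi(W^\star x_j)$. Then

$$G:=\nabla f(W)=\frac{(\Theta+\Omega-\Xi)^\top X}{12Ln},\qquad\|\Omega\|_F^2\le Lnb^2.$$

Put $\varphi:=\langle\Theta,X\Delta^\top\rangle/n$. Co-coercivity and strong monotonicity of $\psi$, together with (b), give

$$\varphi\ge\frac{\|\Theta\|_F^2}n,\qquad\varphi\ge\frac{\mu_1\|X\Delta^\top\|_F^2}n\ge\frac{\|\Delta\|_F^2}{16\kappa_0}.$$

Since $\Delta=\Delta P_{\mathcal V}$ and $1/\mu_1\le\kappa_0$, Cauchy–Schwarz yields

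$$12L\langle G,\Delta\rangle\ge\varphi-\sqrt{\kappa_0\varphi}\,\big(\sqrt L\,b+4\nu\big)\ge\frac\varphi2-\kappa_0(Lb^2+16\nu^2).$$

By (a) and (d),

$$12L\|GY^{1/2}\|_F^2\le\frac{3(L\varphi+L^2b^2+\nu^2)}{12L}\le\frac{\varphi+Lb^2+\nu^2}4.$$

Subtract the second bound from the first, and use $\varphi/4\ge\|\Delta\|_F^2/(64\kappa_0)$. This proves (3) with the $\kappa$ of (10) and $\delta_i:=2\kappa_0(b_i^2+\nu_i^2)$. Hence Assumption 4.2 holds for every coalition with $\beta=s/24$.

**Step 2: most rounds are good.** Apply Theorem 4.3 with accuracy $\varepsilon/(18\kappa)$ to any $s$ honest clients. Assumption 4.1 holds because $\dim S\le r=\eta s$ and $\eta N\le k$. By (10), the bound (4) is at most $\frac18+\frac18=\frac14$. Therefore fewer than $s$ honest clients are unserved in more than $T/4$ rounds.

**Step 3: the output.** For every other honest client, at least $3T/4$ iterates lie within distance $\varrho_i$ of $W_i^\circ$, where

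$$\varrho_i^2:=2\kappa\delta_i+\varepsilon\|W_i^\star\|_F^2/18.$$

The ball of radius $2\varrho_i$ around any of these iterates contains all of them. So the selected ball has radius at most $2\varrho_i$. It contains more than half of all iterates, and hence one of these. Thus $\|\widehat W_i-W_i^\circ\|_F\le3\varrho_i$, and

$$\|\widehat W_i-W_i^\star\|_F^2\le18\varrho_i^2+2b_i^2,$$

which gives (6). □

### C.6 Proof of Theorem 6.2

We place clients on the edges of a complete graph. The clients at any one vertex will be distributed exactly like an honest coalition, while each client's data fit the parameters at both of its endpoints.

**Lemma C.5 (A pairwise independent triple).** *Let $2\le q\le d/8$. There is a joint law of $(u,u',X)$, symmetric in $u$ and $u'$, with these properties:*

*(i) $u$ and $u'$ are independent uniform unit vectors in $\mathbb R^d$;*

*(ii) $X$ is a standard Gaussian $q\times d$ matrix independent of $u$;*

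*(iii) with probability at least $1-Ce^{-cd}$, we have $Xu=Xu'$ and $\|u-u'\|\ge1$.*

*Proof.* Draw $u,u'$ as in (i). Independently, draw $b$ with the law of the squared length of the projection of a unit vector onto a uniform $q$-dimensional subspace. Let $h_1,\dots,h_q$ be a uniform orthonormal frame in $\{u,u'\}^\perp$, and put $z:=(u+u')/2$.

Call the draw *good* if $b\le1/4$ and $|\langle u,u'\rangle|\le1/2$. Since $\mathbb Eb\le1/8$, concentration on the sphere shows that the draw is good with probability at least $1-Ce^{-cd}$. A good draw has $\|u-u'\|\ge1$ and $\|z\|^2\ge1/4\ge b$.

For a good draw, set $\lambda:=b/\|z\|^2$ and

$$\mathcal K:=\operatorname{span}\Big(\sqrt\lambda\,\frac z{\|z\|}+\sqrt{1-\lambda}\,h_1,\ h_2,\dots,h_q\Big).$$

Then $\mathcal K\perp u-u'$. Also $\|P_{\mathcal K}u\|^2=b$, because $\langle u,z\rangle=\|z\|^2$.

Otherwise, take a uniform orthonormal basis $o_1,o_2$ of $\operatorname{span}(u,u')$. Let $\mathcal K$ be spanned by $\sqrt b\,o_j+\sqrt{1-b}\,h_j$ for $j=1,2$, together with $h_3,\dots,h_q$. Again $\|P_{\mathcal K}u\|^2=b$.

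The construction is symmetric in $u,u'$, and its law is invariant under the orthogonal group. This group acts transitively on the pairs $(u,\mathcal K)$ with a given value of $\|P_{\mathcal K}u\|^2$. An invariant law on such pairs is therefore determined by the law of that value. By the choice of $b$, the subspace $\mathcal K$ is uniform and independent of $u$.

Finally, draw $X$ from the law of a standard Gaussian matrix conditioned on having row space $\mathcal K$. This gives (ii), and (iii) holds for every good draw. □

*Proof of Theorem 6.2.* **Step 1: the data.** Let $q:=pn$. For $a\le r$ and $j\le g$, draw independent uniform unit vectors $u_{a,j}$. Given these, draw the matrices $X_{a,\{j,l\}}$ independently, one for each $a$ and each pair $\{j,l\}$, from the conditional law in Lemma C.5 given $(u_{a,j},u_{a,l})$. Divide the rows of each matrix among $p$ clients. This gives $N=rp\binom g2$ clients.

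**Step 2: the worlds.** In world $j$, the honest clients are those whose pair contains $j$. There are $2N/g=\alpha N$ of them. An honest client with index $a$ has parameter $u_{a,j}$, so the honest parameters span at most $r$ dimensions. A corrupt client with index $a$ and pair $\{l,l'\}$ presents its rows with labels generated by $u_{a,\min(l,l')}$.

Condition on $(u_{a,j})_{a\le r}$. The pairs $(u_{a,l},X_{a,\{j,l\}})$, over all $a$ and $l\ne j$, are then independent. By Lemma C.5(ii), each of these matrices is standard Gaussian. Hence the honest data follow the model in (i) exactly. The adversary realizes world $j$ by sampling all remaining variables from their conditional law given the honest parameters and data.

**Step 3: indistinguishability.** There are at most $d^2$ triples. For large $d$, all of them satisfy Lemma C.5(iii) with probability at least $2/3$. On that event, the estimator receives identical datasets in all $g$ worlds. Using the same random seed, it returns identical estimates.

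Each client is honest in exactly two worlds, and its parameters in these worlds are at distance at least 1. Its error is therefore at least $1/2$ in one of them. So on this event the fraction of honest clients that fail, averaged over the worlds, is at least $1/2$. Its expectation is at least $1/3$. Some world $j$ and some value of $(u_{a,j})_{a\le r}$ attain at least this expectation, which proves (ii).

For $p=\lfloor d/(8n)\rfloor$ we have $pn\ge d/16$. Also $\binom g2\ge g^2/4=1/\alpha^2$. Therefore $Nn\ge rd/(16\alpha^2)$. □
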